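# The Optimal Jensen-Shannon Generalization Error Bound for an Arbitrary Auxiliary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian, Toni and Rodrigues bound the expected generalization error by two KL divergences to an auxiliary distribution under which the loss has controlled tails. Jensen-Shannon information enters their bound only for one special auxiliary distribution. Under the same assumptions, we prove a stronger bound that uses this information for every auxiliary distribution. We show that it equals the worst-case generalization error for every tail envelope and every sample size. It contains an explicit hierarchy of bounds whose first level is the original theorem. For subgaussian losses, a KL budget $K$ and a Jensen-Shannon budget $J\le K$ give error of order $\sqrt{J(1+K)}$ in place of $\sqrt K$. In an example, our bound vanishes at the true rate while the original subgaussian bound diverges for every auxiliary distribution.

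**Index Terms:** Generalization error bounds, auxiliary distributions, Jensen-Shannon information.

## I. Introduction

A learning algorithm is fitted to a training set but judged on fresh data. The difference between the two risks depends on the algorithm and on the data distribution, and information measures can account for both.

Russo and Zou [1] and Xu and Raginsky [2] bounded this difference by the mutual information between the training set and the hypothesis. Bu *et al.* [3] passed to individual samples, and Steinke and Zakynthinou [4] introduced conditional mutual information (CMI). Aminian, Toni and Rodrigues [5] allowed the tail assumption to be placed on an arbitrary auxiliary distribution. Their method was later extended to $\alpha$-Jensen-Shannon and Rényi information [6] and to averaged distributions [7]. The theorem for an arbitrary auxiliary distribution appears unchanged in [6].

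Other recent work sharpens Jensen-Shannon and CMI bounds using boundedness of the loss, or its moments under distributions that involve the training data [8]–[11]. Optimal change-of-measure inequalities for two distributions and one divergence appear in [12], [13].

The theorem of [5] treats the training and test distributions separately. It therefore lets them move away from the auxiliary distribution in opposite directions, even when they nearly coincide. We remove this loss and make the following contributions:

1. We strengthen that theorem without adding assumptions. The original bound is the first level of an explicit hierarchy.
2. We prove that the new bound is exactly optimal for the information it uses, and that the explicit hierarchy is nearly optimal.
3. We derive closed forms for subgaussian and subexponential losses. They imply that, for subgaussian losses, an algorithm generalizes whenever the product of its CMI and its mutual information is $o(n^2)$.
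4. We give a problem in which the gain is polynomial in $n$, however the auxiliary distribution in the earlier subgaussian bounds is chosen.

Several ingredients are borrowed. Proving optimality by convex duality follows Agrawal and Horel [12]. Expanding an integer power into exponentials is the replica device of statistical physics. The subgaussian closed form (8) can also be obtained by combining a variance-based inequality [11], [14] with the entropy estimate for second moments used by Bolley and Villani [15]. That route does not cover general envelopes, for which finite KL divergences need not control the variance.

Throughout, logarithms are natural, $\bar\alpha=1-\alpha$, and $\mathrm{kl}(u\|v)$ is the KL divergence between Bernoulli distributions.

## II. Problem Formulation

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $\mu$, let $W$ be the output of an algorithm $P_{W|S}$, and let $\ell(w,z)\ge0$ be a loss. Write $P_i=P_{W,Z_i}$ and $Q=P_W\otimes\mu$, and assume that $\ell$ is integrable under these laws. The expected generalization error is
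$$\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n g_i,\qquad g_i=\mathbb E_Q\ell-\mathbb E_{P_i}\ell .$$

An *envelope* is a function $\psi:\mathbb R\to[0,\infty]$ that is finite near $0$ and has $\psi(0)=0$. Let $\mathcal C_\psi$ be the convex set of centered laws on $\mathbb R$ satisfying $\log\mathbb E e^{\lambda X}\le\psi(\lambda)$ for all $\lambda$. The $\sigma$-subgaussian envelope is $\sigma^2\lambda^2/2$.

For auxiliary distributions $R_i$ on $\mathcal W\times\mathcal Z$, put $A_i=KL(Q\|R_i)$ and $B_i=KL(P_i\|R_i)$. Our standing assumption is:

**(C)** Under $R_i$, the law of $\ell-\mathbb E_{R_i}\ell$ belongs to $\mathcal C_\psi$, and $A_i,B_i<\infty$.

This covers the setting of [5], where $\psi$ is convex and finite on an interval $(b_-,b_+)$ and may be taken infinite outside it. Theorem 1 of [5] states that
$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\ \inf_{\lambda_+,\lambda_->0}\left[\frac{A_i+\psi(\lambda_+)}{\lambda_+}+\frac{B_i+\psi(-\lambda_-)}{\lambda_-}\right].\tag{1}$$

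For $\alpha\in(0,1)$, let $M_i=\alpha Q+\bar\alpha P_i$ and define
$$J_i=\alpha KL(Q\|M_i)+\bar\alpha KL(P_i\|M_i),\qquad D_i=KL(M_i\|R_i),\qquad K_i=\alpha A_i+\bar\alpha B_i .$$
Here $J_i$ is the $\alpha$-Jensen-Shannon information between $W$ and $Z_i$. For $\alpha=1/2$ it is $I_{JS}(W;Z_i)\le\log2$. The compensation identity [6, Lemma 2] reads
$$K_i=J_i+D_i.\tag{2}$$

We also use the cumulant generating function of a centered Bernoulli variable,
$$\varphi(y)=\log\left(\alpha e^{\bar\alpha y}+\bar\alpha e^{-\alpha y}\right).$$
It is convex and nonnegative, vanishes at $0$, and tends to infinity as $|y|\to\infty$.

## III. Main Results

For $\beta,t>0$ and $j,\delta\ge0$, define
$$\Psi_\beta(t)=\inf_{s\in\mathbb R}\ \sup_{R\in\mathcal C_\psi}\ \log\mathbb E_{X\sim R}\exp\left(\beta\varphi\Big(\frac{tX-s}{\beta}\Big)\right),$$
$$F_\beta(j,\delta)=\inf_{t>0}\frac{\delta+\beta j+\Psi_\beta(t)}{\alpha\bar\alpha t}.$$
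These functions depend only on $\psi$ and $\alpha$. For integers $k\ge1$, define also the explicit quantity
$$\overline\Psi_k(t)=\inf_{s\in\mathbb R}\log\sum_{m=0}^k\binom km\alpha^m\bar\alpha^{k-m}\exp\left(\psi\Big(t\big(\tfrac mk-\alpha\big)\Big)-s\big(\tfrac mk-\alpha\big)\right).$$

**Theorem 1.** *Under (C), for every $\alpha\in(0,1)$,*
$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\inf_{\beta>0}F_\beta(J_i,D_i).\tag{3}$$
*For integers $k\ge1$ we have $\Psi_k\le\overline\Psi_k$, with equality if $\psi$ is the cumulant generating function of a centered law. Moreover,*
$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\ \inf_{k\ge1}\ \inf_{\lambda_+,\lambda_->0}\left[\frac{A_i}{\lambda_+}+\frac{B_i}{\lambda_-}+\Big(\frac1{\lambda_+}+\frac1{\lambda_-}\Big)\Big((k-1)J_i+\overline\Psi_k(\lambda_++\lambda_-)\Big)\right],\tag{4}$$
*where $J_i$ and $\overline\Psi_k$ in (4) are evaluated at $\alpha=\lambda_-/(\lambda_++\lambda_-)$. Both bounds hold for $-\overline{\mathrm{gen}}$ after replacing $\psi(\lambda)$ by $\psi(-\lambda)$.*

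To state the converse, fix $n,\alpha,\psi$ and budgets $j,\delta>0$. Taking suprema over all learning problems and auxiliary distributions that satisfy (C), let
$$G_0=\sup\{\overline{\mathrm{gen}}:\ J_i\le j,\ D_i\le\delta\ \text{ for all }i\},$$
$$G_1=\sup\{\overline{\mathrm{gen}}:\ J_i\le j,\ K_i\le j+\delta\ \text{ for all }i\}.$$
The constraint on $K_i$ is the one used in [5, Theorem 2] and [6, Proposition 1].

**Theorem 2.** *For every $n\ge1$, every $\alpha\in(0,1)$, every envelope and all $j,\delta>0$,*
$$G_0=\inf_{\beta>0}F_\beta(j,\delta),\qquad G_1=\inf_{\beta\ge1}F_\beta(j,\delta).\tag{5}$$
*Bounded losses suffice to approach both suprema. Furthermore,*
$$G_1\le\inf_{k\in\{1,2,\dots\}}F_k(j,\delta)\le\frac{1+\sqrt2}{2}\,G_1.\tag{6}$$
*For $\alpha=1/2$, the factor in (6) can be replaced by $9/8$.*

Thus (3) cannot be improved given budgets on $J_i$ and $D_i$. For Gaussian, Poisson, gamma and Bernoulli envelopes, $F_k$ is computed from the finite sum $\overline\Psi_k$, so (6) shows that the explicit hierarchy is nearly optimal.

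**Example 1.** Take $k=1$. The weighted arithmetic-geometric mean inequality, with $s$ chosen to equalize the two exponents, gives
$$\overline\Psi_1(t)=\alpha\psi(\bar\alpha t)+\bar\alpha\psi(-\alpha t).\tag{7}$$
Substituting in (4) gives exactly (1). Hence (4) is never worse than (1), or than the mutual, lautum and $\alpha$-Jensen-Shannon information bounds that follow from (1).

**Example 2.** Let $\psi$ be convex and finite on $(b_-,b_+)$, and take $\lambda_+<b_+$ and $\lambda_-<|b_-|$. Choosing $s=0$ and applying the law of large numbers shows that $\overline\Psi_k(\lambda_++\lambda_-)\to0$ as $k\to\infty$. So, as the Jensen-Shannon informations tend to zero with $A_i,B_i$ fixed, the $i$th term of (4) has upper limit at most $A_i/b_++B_i/|b_-|$. This is zero when $\psi$ is finite everywhere. The bound (1) does not change in this limit.

For the rest of this section, $\alpha=1/2$. For $x\ge0$, let $\kappa(x)\ge1$ solve $\kappa-1-\log\kappa=2x$. This function is increasing and concave, with $1+2x\le\kappa(x)\le(1+\sqrt{2x})^2$.

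**Corollary 1.** *If (C) holds with the $\sigma$-subgaussian envelope, then*
$$|\overline{\mathrm{gen}}|\le\frac2n\sum_{i=1}^n\sqrt{2\sigma^2J_i\,\kappa(D_i)}.\tag{8}$$
*If (C) holds with $\psi(\lambda)=\sigma^2\lambda^2/2$ only for $|\lambda|\le b$, then*
$$|\overline{\mathrm{gen}}|\le\frac2n\sum_{i=1}^n\left(\sqrt{2\sigma^2J_i\,\kappa(K_i)}+\frac{K_i}{b}\right).\tag{9}$$

For comparison, the subgaussian bound of [5] is $\frac2n\sum_i\sqrt{2\sigma^2(J_i+D_i)}$. There the mismatch $D_i$ is added to $J_i$, whereas in (8) it only enters a factor multiplying $J_i$. For subexponential losses and $K_i\le1$, (9) replaces the order $\sqrt{K_i}$ by $\sqrt{J_i}+K_i$.

The next result concerns $\mathrm{CMI}=I(W;U\mid\tilde Z)$. As in [4], $\tilde Z$ is an $n\times2$ array of i.i.d. samples, $U$ is an independent uniform element of $\{0,1\}^n$, and $Z_i=\tilde Z_{i,U_i}$.

**Corollary 2.** *Suppose that $\ell(w,Z)$ is $\sigma$-subgaussian under $\mu$ for every $w$, and that $I(W;S)<\infty$. Then*
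$$|\overline{\mathrm{gen}}|\le2\sqrt{2\sigma^2\,\frac{\mathrm{CMI}}n\,\kappa\Big(\frac{I(W;S)}{2n}\Big)}.\tag{10}$$
*In particular, for fixed $\sigma$, the error vanishes if $\mathrm{CMI}\cdot I(W;S)=o(n^2)$.*

Under the same tail assumption, the bound of [2] vanishes only if $I(W;S)=o(n)$. Our last two results quantify the accuracy of (8) and the size of the gain.

**Proposition 1.** *For the $\sigma$-subgaussian envelope and all $j,\delta>0$,*
$$2\sqrt{\frac{2\sigma^2j\,\kappa(\delta)}{1+2j}}\le G_1\le2\sqrt{2\sigma^2j\,\kappa(\delta)}.$$

The closed form is therefore asymptotically exact as $j\to0$, uniformly in $\delta$.

**Proposition 2.** *Let $n\ge2$ and $2^d\ge3n$. Let $\mu$ be uniform on $\{-1,1\}^d$, let $W$ be a uniformly chosen training point, and let $\ell(w,z)=\|w-z\|^2/(2\sqrt d)$. Then $\overline{\mathrm{gen}}=\sqrt d/n$, and (10) holds with right-hand side at most*
$$\frac{2.36}{\sqrt n}+1.97\,\frac{\sqrt d}{n}.\tag{11}$$
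*In contrast, every $R_i$ satisfying (C) with a $\sigma_i$-subgaussian envelope has*
$$\sqrt{2\sigma_i^2A_i}+\sqrt{2\sigma_i^2B_i}\ \ge\ \sqrt{\frac{d}{48\,n\log(en)}}.\tag{12}$$

The left side of (12) is the $i$th term of (1).

## IV. Proofs

### A. Proof of Theorem 1

Fix $i$, drop the index, and put $X=\ell-\mathbb E_R\ell$. Let $u=\alpha\,dQ/dM$, so that $1-u=\bar\alpha\,dP/dM$. Direct substitution gives
$$\mathbb E_M[u-\alpha]=0,\qquad \mathbb E_M[(u-\alpha)X]=\alpha\bar\alpha g,\qquad \mathbb E_M\,\mathrm{kl}(u\|\alpha)=J.$$

We use the Donsker-Varadhan inequality [16]:
$$\mathbb E_\nu f\le KL(\nu\|\nu')+\log\mathbb E_{\nu'}e^f.$$
For bounded $f$, equality holds when $d\nu\propto e^f d\nu'$. For Bernoulli laws it says that $(u-\alpha)y\le\mathrm{kl}(u\|\alpha)+\varphi(y)$, with equality at $u=\alpha+\varphi'(y)$.

Set $Y=(tX-s)/\beta$. Apply the Bernoulli case pointwise, and then the general case to $M$ and $R$:
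$$\begin{aligned}\alpha\bar\alpha t\,g&=\beta\,\mathbb E_M[(u-\alpha)Y]\\&\le\beta J+\mathbb E_M[\beta\varphi(Y)]\\&\le\beta J+D+\log\mathbb E_R\,e^{\beta\varphi(Y)}.\end{aligned}\tag{13}$$
Bounding the last term by its supremum over $\mathcal C_\psi$ and optimizing $s$ and $t$ gives
$$g\le F_\beta(J,D).\tag{14}$$
Averaging over $i$ proves (3). The argument applies to any three distributions on a common space and does not use the sign of $\ell$. Applying it to $-\ell$ gives the bounds on $-\overline{\mathrm{gen}}$.

For $\beta=k$, the binomial theorem gives
$$e^{k\varphi((tX-s)/k)}=\sum_{m=0}^k\binom km\alpha^m\bar\alpha^{k-m}e^{(m/k-\alpha)(tX-s)}.$$
The coefficients are positive, so the envelope can be applied term by term. This proves $\Psi_k\le\overline\Psi_k$. A law with cumulant generating function $\psi$ attains equality in all terms at once.

Finally, (4) follows from (14) and (2) with $t=\lambda_++\lambda_-$ and $\alpha=\lambda_-/t$, chosen separately for each $i$. ∎

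### B. Proof of Theorem 2

Fix $\theta\in\{0,1\}$ and put $y_0=\delta+\theta j$. The constraints defining $G_\theta$ are $J_i\le j$ and $D_i+\theta J_i\le y_0$. They imply $D_i+\beta J_i\le\delta+\beta j$ whenever $\beta\ge\theta$, so (14) gives the upper bounds in (5). Steps 1–3 prove the lower bounds, and Step 4 proves (6).

*Step 1: a minimax identity.* Let $\mathcal C^0_\psi$ consist of the compactly supported laws in $\mathcal C_\psi$. For fixed $\beta,t$, put $\Phi(R,s)=\mathbb E_R\,e^{\beta\varphi((tX-s)/\beta)}$. We claim that
$$e^{\Psi_\beta(t)}=\sup_{R\in\mathcal C^0_\psi}\ \min_{s}\ \Phi(R,s).\tag{15}$$

Let $X$ have law in $\mathcal C_\psi$. Obtain $X_m$ by clipping $X$ to $[-m,m]$ and subtracting the mean. By convexity,
$$e^{\lambda X}\ge e^{\lambda X_m}+\lambda e^{\lambda X_m}(X-X_m).$$
For either sign of $\lambda$, both $\lambda e^{\lambda X_m}$ and $X-X_m$ are nondecreasing functions of $X$. The first is bounded and the second is centered, so their product has nonnegative mean by Chebyshev's association inequality. Hence the law of $X_m$ lies in $\mathcal C^0_\psi$. Since $X_m\to X$ pointwise, Fatou's lemma lets us replace $\mathcal C_\psi$ by $\mathcal C^0_\psi$ in the definition of $\Psi_\beta$.

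On $\mathcal C^0_\psi\times\mathbb R$, the function $\Phi$ is finite, affine in $R$, and convex and differentiable in $s$. Jensen's inequality gives $\Phi(R,s)\ge e^{\beta\varphi(-s/\beta)}$, so the minima in (15) exist.

Let $v$ denote the right side of (15). Clearly $e^{\Psi_\beta(t)}\ge v$, so we may assume $v<\infty$. All minimizers then lie in the compact interval $\{s:e^{\beta\varphi(-s/\beta)}\le v\}$. Fan's theorem [17] permits exchanging minimum and supremum for a real function that is convex and continuous on a compact interval in one variable, and concave on a convex set in the other. This proves (15).

*Step 2: the extremal problem on the line.* Consider triples $(P,Q,R)$ of laws on $\mathbb R$ with $R\in\mathcal C^0_\psi$ and with $KL(P\|R)$ and $KL(Q\|R)$ finite. Define $M,J,D$ as before and let $g=\mathbb E_QX-\mathbb E_PX$. By joint convexity of KL divergence, the triples form a convex set on which $J$ and $D$ are convex. The functional $g$ is affine. Therefore
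$$\Gamma(x,y)=\sup\{g:\ J\le x,\ D+\theta J\le y\}$$
is concave and nondecreasing on $[0,\infty)^2$. It is nonnegative, and it is finite by (14) and (7).

At the interior point $(j,y_0)$, the function $\Gamma$ thus has a supergradient with nonnegative coordinates. Add $\varepsilon>0$ to both coordinates and call the result $(a_1,a_2)$. Since $J,D\ge0$, every triple satisfies
$$\Gamma(j,y_0)+\varepsilon(j+y_0)\ge g+a_1(j-J)+a_2(y_0-D-\theta J).$$
With $\beta=\theta+a_1/a_2$ and $t=1/(\alpha\bar\alpha a_2)$, this reads
$$\Gamma(j,y_0)+\varepsilon(j+y_0)\ge\frac{\delta+\beta j+(\alpha\bar\alpha tg-\beta J-D)}{\alpha\bar\alpha t}.\tag{16}$$

Given $R\in\mathcal C^0_\psi$, let $s$ minimize $\Phi(R,\cdot)$ and put $Y=(tX-s)/\beta$. Define
$$dM=\frac{e^{\beta\varphi(Y)}}{\Phi(R,s)}\,dR,\qquad u=\alpha+\varphi'(Y)\in(0,1),\qquad dQ=\frac u\alpha\,dM,\qquad dP=\frac{1-u}{\bar\alpha}\,dM.$$
Stationarity in $s$ gives $\mathbb E_M\varphi'(Y)=0$. So $P$ and $Q$ are probability laws with bounded densities relative to $R$, and $M=\alpha Q+\bar\alpha P$.

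For this triple, both inequalities in (13) are equalities. The term in parentheses in (16) therefore equals $\log\min_s\Phi(R,s)$. Take the supremum over $R$, use (15), and let $\varepsilon\to0$. This gives
$$\Gamma(j,y_0)\ge\inf_{\beta>\theta}F_\beta(j,\delta).$$

*Step 3: realization with $n$ samples.* We show that $G_\theta\ge\Gamma(j,y_0)$. Start from a triple feasible for $\Gamma(j,y_0)$ and mix it with $(R,R,R)$, giving the latter weight $\varepsilon$. This multiplies $g$ by $1-\varepsilon$. The new triple, still written $(P,Q,R)$, satisfies
$$P,R\ll Q,\qquad J\le j,\qquad D+\theta J\le(1-\varepsilon)y_0 .$$

Identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$, and let $h:\mathbb T\to\mathbb R$ be a bounded quantile function of $Q$. For $\nu\ll Q$, let $\tilde\nu$ be the law on $\mathbb T$ with density $(d\nu/dQ)\circ h$. The map $\nu\mapsto\tilde\nu$ preserves mixtures and KL divergences. Moreover, $\tilde Q$ is uniform, and $h$ maps $\tilde\nu$ to $\nu$.

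Let each sample $Z_i=(C_i,V_i)$ be uniform on $\{1,\dots,N\}\times\mathbb T$. Hypotheses are vectors $w\in\mathbb T^N$, and the loss is
$$\ell(w,(c,v))=h(w_c-v)+\sup|h|.$$
The algorithm draws independent variables $\xi_1,\dots,\xi_N$ from $\tilde P$. For each $c$, it sets $W_c=V_i+\xi_c$, where $i$ is the first index with $C_i=c$. If there is no such index, it draws $W_c$ independently and uniformly.

Conditionally on all the $C_i$ and $\xi_c$, the vector $W$ is uniform on $\mathbb T^N$. Use the coordinates $(w,c,w_c-v)$, and let $\pi$ be the uniform law of $(w,c)$. In these coordinates $P_W\otimes\mu=\pi\otimes\tilde Q$.

Now condition on $C_1,\dots,C_n$. If $i$ is the first index with value $C_i$, then $W_{C_i}-V_i=\xi_{C_i}$ has law $\tilde P$. Otherwise $V_i$ is independent of $W$, and $W_{C_i}-V_i$ is uniform. In both cases this difference is independent of $W$. The second case has probability $\eta_i=1-(1-1/N)^{i-1}\le n/N$, whatever the value of $C_i$. Hence
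$$P_{W,Z_i}=\pi\otimes\big((1-\eta_i)\tilde P+\eta_i\tilde Q\big).$$

Take $R_i=\pi\otimes\tilde R$. Then (C) holds, and $(g_i,J_i,D_i)$ are the values attached to the triple $(1-\eta_i)(P,Q,R)+\eta_i(Q,Q,R)$. By convexity,
$$g_i=(1-\eta_i)g,\qquad J_i\le j,\qquad D_i+\theta J_i\le(1-\varepsilon)y_0+\eta_iKL(Q\|R).$$
The constraints hold for large $N$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves $G_\theta\ge\Gamma(j,y_0)$, and hence (5).

*Step 4: rounding $\beta$.* The left inequality in (6) follows from (5). For the right one, fix $\beta\ge1$ and $t$ with $\Psi_\beta(t)<\infty$, and put
$$k=\lfloor\beta\rfloor,\qquad x=\frac\beta k\in[1,2),\qquad f=\frac{\delta+\beta j+\Psi_\beta(t)}{\alpha\bar\alpha t},\qquad\omega=\frac{\beta j}{\delta+\beta j+\Psi_\beta(t)}\in[0,1].$$

By convexity of $\varphi$, the quantity $\beta\varphi(y/\beta)$ is nonincreasing in $\beta$. So $\Psi_{k+1}(t)\le\Psi_\beta(t)$, and $k+1\le2k$ gives
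$$F_{k+1}(j,\delta)/f\le1+\omega(2/x-1).\tag{17}$$
Jensen's inequality gives $\Psi_k(t/x)\le\Psi_\beta(t)/x$, so
$$F_k(j,\delta)/f\le1+(1-\omega)(x-1).$$
The smaller of the two excesses over $1$ is at most their geometric mean. That mean is at most $\frac12\sqrt{3-x-2/x}\le(\sqrt2-1)/2$. Taking the infimum over $\beta$ and $t$ proves (6).

For $\alpha=1/2$ we have $\varphi(y)=\log\cosh(y/2)$. Put $z=\sqrt x$. Integrating $\tanh(zy)\le z\tanh y$ over $y\ge0$ gives $\varphi(zy)\le z^2\varphi(y)$. Hence $\Psi_k(t/z)\le\Psi_\beta(t)$, and
$$F_k(j,\delta)/f\le1+(z-1)-\omega(z-1/z).\tag{18}$$
Average (17) and (18) with weights proportional to $z-1/z$ and $2/z^2-1$, which cancels $\omega$. The smaller excess is then at most
$$\frac{(z-1)(2-z^2)}{1+(z-1)^2(z+1)}\le(z-1)(3-2z)\le\frac18.\qquad∎$$

### C. Proof of Corollary 1

Put $L(\tau)=-\frac12\log(1-\tau)$. Then
$$\kappa(x)=\inf_{0<\tau<1}\frac{2(x+L(\tau))}{\tau}.\tag{19}$$
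Indeed, $2(x+L(\tau))-\tau\kappa=r-1-\log r\ge0$ for $r=\kappa(1-\tau)$. Equality holds at $\tau=1-1/\kappa$ when $x>0$, and the case $x=0$ follows by letting $\tau\to0$. Formula (19) shows that $\kappa$ is concave. The stated estimates on $\kappa$ follow from $\log\kappa\ge0$ and $\log(1+\sqrt{2x})\le\sqrt{2x}$.

If $X$ is centered and $\sigma$-subgaussian, and $\xi$ is an independent standard normal variable, then
$$\mathbb E\,e^{\tau X^2/(2\sigma^2)}=\mathbb E\,e^{\sqrt\tau\,\xi X/\sigma}\le\mathbb E\,e^{\tau\xi^2/2}=e^{L(\tau)}.\tag{20}$$
Since $\varphi(y)\le y^2/8$, the choices $s=0$ and $\beta=\sigma^2t^2/(4\tau)$ give $\Psi_\beta(t)\le L(\tau)$. Thus
$$|g_i|\le\frac{4(D_i+L(\tau))}t+\frac{\sigma^2tJ_i}\tau.\tag{21}$$
Minimizing over $t$ and then applying (19) proves (8).

For (9), take $t\le2b$ and $k=\lceil\sigma^2t^2/(4\tau)\rceil$. The variable $T=\mathrm{Bin}(k,\frac12)/k-\frac12$ is $1/(2\sqrt k)$-subgaussian, and $|tT|\le b$. By (20),
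$$\overline\Psi_k(t)\le\log\mathbb E\,e^{\sigma^2t^2T^2/2}\le L(\tau).$$
Since $D_i+kJ_i=K_i+(k-1)J_i$, we obtain
$$|g_i|\le\frac{4(K_i+L(\tau))}t+\frac{\sigma^2tJ_i}\tau\qquad\text{for }t\le2b.$$

If $J_i=0$, then $g_i=0$. Otherwise the right side has an unconstrained minimizer $(t_*,\tau_*)$, with value $2\sqrt{2\sigma^2J_i\kappa(K_i)}$. If $t_*\le2b$, we are done. If not, use $(rt_*,r\tau_*)$ with $r=2b/t_*$. The term containing $K_i$ becomes $2K_i/b$. The other two terms do not increase, because $L(r\tau_*)\le rL(\tau_*)$. ∎

### D. Proof of Corollary 2

Apply (8) with $R_i=Q$ to the function $\ell(w,z)-\mathbb E_\mu\ell(w,Z)$. This function has the same $g_i$ as $\ell$ and is $\sigma$-subgaussian under $Q$. By (2), $D_i\le I(W;Z_i)/2$, so independence of the samples gives $\sum_iD_i\le I(W;S)/2$.

The pair $(W,\tilde Z_{i,0})$ has law $P_i$ given $U_i=0$ and law $Q$ given $U_i=1$. Hence $J_i=I(U_i;W,\tilde Z_{i,0})$. Since the $U_i$ are independent,
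$$\sum_iJ_i\le I(U;W,\tilde Z)=\mathrm{CMI}.$$
Now (10) follows from the Cauchy-Schwarz inequality and the concavity of $\kappa$. The last claim uses $\kappa(x)\le2+4x$ and $\mathrm{CMI}\le I(W;\tilde Z,U)=I(W;S)$. ∎

### E. Proof of Proposition 1

Write $\kappa=\kappa(\delta)$. The minimizer of (21) at $(J_i,D_i)=(j,\delta)$ has $\beta=(\kappa-1)/(2j)$. If $\beta\ge1$, the upper bound follows from (5). Otherwise
$$j(\kappa-1)\ge(\kappa-1)^2/2\ge\kappa-1-\log\kappa=2\delta.$$
Then $j\kappa\ge j+\delta$, and $G_1\le F_1(j,\delta)=2\sqrt{2\sigma^2(j+\delta)}$ suffices.

For the lower bound, put $v=\kappa/(1+2j)$ and $m=\sqrt{2jv}$, and take
$$R=\mathcal N(0,\sigma^2),\qquad Q=\mathcal N(m\sigma,v\sigma^2),\qquad P=\mathcal N(-m\sigma,v\sigma^2).$$
Identity (2), applied with reference law $\mathcal N(0,v\sigma^2)$, gives $J\le m^2/(2v)=j$. Also
$$K=\tfrac12(v+m^2-1-\log v)=\delta+\tfrac12\log(1+2j)\le\delta+j.$$
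By (14) and (5), $G_1\ge g=2m\sigma$, which is the stated bound. ∎

### F. Proof of Proposition 2

The loss equals $(d-\langle w,z\rangle)/\sqrt d$. For each $w$, it is $1$-subgaussian under $\mu$ with mean $\sqrt d$. It vanishes at the selected training point, and the other training points are independent of $W$. Hence $\overline{\mathrm{gen}}=\sqrt d/n$.

We have $I(W;S)\le d\log2$. Given $\tilde Z$, the output is determined by an independent index and the single bit of $U$ at that index, so $\mathrm{CMI}\le\log2$. Inserting these estimates and $\sqrt{\kappa(x)}\le1+\sqrt{2x}$ in (10) gives (11).

For (12), drop the index $i$ and call the left side $\Delta$. Then $\Delta^2\ge2\sigma^2(A+B)$. The event $E=\{\ell=0\}$ has probabilities $p=P(E)\ge1/n$ and $q=Q(E)=2^{-d}\le p/3$. With $u$ as in Section IV-A, Pinsker's inequality and the Cauchy-Schwarz inequality give
$$J\ge2\,\mathbb E_M\big(u-\tfrac12\big)^2\ge\frac{2\big(\mathbb E_M[(u-\frac12)\mathbf 1_E]\big)^2}{M(E)}=\frac{(p-q)^2}{4(p+q)}\ge\frac1{12n}.$$
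By (2), $A+B\ge1/(6n)$. Put $y=d/(8\sigma^2)$.

If $y\le2\log(en)$, then $\sigma^2\ge d/(16\log(en))$, and (12) follows.

Suppose that $y>2\log(en)$. The event $E'=\{\ell\ge\sqrt d\}$ has $Q(E')\ge1/2\ge1/n$. On at least one of $E$ and $E'$, the loss deviates from $\mathbb E_R\ell$ by at least $\sqrt d/2$ in a fixed direction. That event has $R$-probability at most $e^{-y}$. Data processing and the inequality $\mathrm{kl}(a\|r)\ge a\log\frac a{er}$ give
$$A+B\ge\frac{y-\log(en)}n\ge\frac y{2n}.$$
Thus $\Delta^2\ge d/(8n)$, which again implies (12). ∎

## V. Numerical Example

We evaluate Proposition 2 at $n=10^6$. The last column holds for every auxiliary distribution, each with its own best subgaussian constant. It is therefore also a lower bound on the subgaussian mutual information bound of [3] and on the Jensen-Shannon and $\alpha$-Jensen-Shannon bounds of [5], [6].

| $d$ | True error | New bound (10), at most | Subgaussian bound (1), at least |
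|---|---|---|---|
| $10^7$ | 0.0032 | 0.009 | 0.11 |
| $10^8$ | 0.0100 | 0.023 | 0.37 |
| $10^9$ | 0.0316 | 0.065 | 1.18 |
| $10^{10}$ | 0.1000 | 0.200 | 3.74 |

For $d=\lceil n^{3/2}\rceil$, the true error and the new bound both have order $n^{-1/4}$. The earlier bounds grow at least as fast as a constant times $n^{1/4}/\sqrt{\log n}$.

For $d=n^2$, the true error equals $1$, while $\mathrm{CMI}\le\log2$ and $I(W;S)\le n^2\log2$. So CMI alone does not control subgaussian losses, and the condition $o(n^2)$ in Corollary 2 cannot be weakened to $O(n^2)$.

## VI. Conclusion

We have strengthened the auxiliary distribution bound of [5] under its original assumptions, and identified the result as the exact worst-case error for every envelope and sample size. The optimality statements concern budgets on the Jensen-Shannon information together with either $D_i$ or $K_i$. They do not cover separate budgets on $A_i$ and $B_i$, or bounds that use further structure of the loss.

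## References

[1] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[2] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[3] Y. Bu, S. Zou and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[4] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," *COLT*, 2020.

[5] G. Aminian, L. Toni and M. R. D. Rodrigues, "Jensen-Shannon information based characterization of the generalization error of learning algorithms," arXiv:2010.12664.

[6] G. Aminian, S. Masiha, L. Toni and M. R. D. Rodrigues, "Learning algorithm generalization error bounds via auxiliary distributions," *IEEE J. Sel. Areas Inf. Theory*, 2024, arXiv:2210.00483.

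[7] G. Aminian, Y. Bu, G. Wornell and M. R. D. Rodrigues, "Tighter expected generalization error bounds via convexity of information measures," *ISIT*, 2022.

[8] Z. Wang and Y. Mao, "Generalization bounds via conditional $f$-information," *NeurIPS*, 2024.

[9] Y. Dong *et al.*, "Exactly tight information-theoretic generalization bounds via binary Jensen-Shannon divergence," *ICML*, 2025.

[10] Y. Lu, M. Frey, M. Kuijper and J. Zhu, "On unified and sharpened CMI bounds for generalization errors," arXiv:2605.21056.

[11] T. Nishiyama, "On relations between tight bounds for symmetric $f$-divergences and binary divergences," arXiv:2210.09571.

[12] R. Agrawal and T. Horel, "Optimal bounds between $f$-divergences and integral probability metrics," *J. Mach. Learn. Res.*, 2021.

[13] Y. Liu, Y. Fan and D. Gündüz, "Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities," arXiv:2602.07999.

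[14] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, 2000.

[15] F. Bolley and C. Villani, "Weighted Csiszár-Kullback-Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse Math.*, 2005.

[16] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[17] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.
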